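# The Price of Aggregated Feedback in Repeated Second-Price Auctions with Dynamic Values

Claude

*Autonomous unpublished manuscript*

## Abstract

A bidder whose value depends on the time since its last win must learn a whole curve, although it is only told the total value of many wins. We determine what this aggregation costs. Suppose that about $T$ auctions are summarized in $N$ reports of size $H=T/N$, with noise variance $\sigma^2$ per win. Labelled one by one, the auctions would be worth $T/\sigma^2$ unit-variance observations. We prove that the reports are worth the larger of **that number divided by $H$** and **its square root**. This rule gives the minimax regret up to constant factors, simultaneously in $N$, $H$ and $\sigma$, for smooth and for piecewise linear curves, with unknown competition and censored prices. For curves with a Lipschitz derivative and $\sigma=1$, the minimax regret is $\Theta(H+\min\{HN^{1/5},T^{3/5}\})$. There is a phase transition at $N=\sigma^2H$. Above it, the randomness of the market is enough to learn the curve at the optimal rate. Below it, the optimal rate is reached by perturbing the bids, and a small number of rollouts can be polynomially worse.

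## 1 Introduction

### 1.1 Aggregated feedback

An advertiser rarely learns what a single display was worth. It sees the outcome of its whole interaction with a user or, under privacy constraints, a total over many users. When the value is static, little is lost, because a total is enough to estimate a mean. When the value is dynamic, the wins in a total occurred at different levels of fatigue, and the bidder has to separate their contributions.

Heymann and Sakhi [1] introduced this learning problem. Over $N$ episodes, they obtain regret $\widetilde O(\log N)$ for piecewise linear primitives and $\widetilde O(N^{1/3})$ for smooth ones. They conclude that the piecewise linear problem is hardly more difficult than the static one. However, their upper bounds treat the number of auctions behind a report as a constant, and their lower bound gives the bidder the individual values. The cost of aggregation itself is therefore left open.

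One might expect a report on $H$ auctions to count as one observation, so that a factor $H$ of the data is lost. This is true only up to a threshold, because the bidder chooses what goes into each report.

### 1.2 Contributions

Let $\mathcal K_s$ be the class of concave value curves of smoothness $s\ge2$, and $\mathcal K_{\rm lin}$ the piecewise linear class (Section 4.1). Set $r=2s/(2s+1)$ for the first and $r=1$ for the second. Regression over these classes from $m$ unit-variance observations has squared error of order $m^{-r}$. Define

$$
m_n=\max\Big\{1,\ \frac n{\sigma^2},\ \frac{\sqrt{nH}}{\sigma}\Big\}.
$$

**Theorem 1.1 (Square-root law).** *For all $N,H,\sigma\ge1$, the minimax expected regret over $N$ reports is, up to factors independent of $N$, $H$ and $\sigma$,*

$$
H+H\sum_{n=1}^N m_n^{-r}.
$$

*For $\mathcal K_s$, this is of order $H+Tm_N^{-r}$, where $T=NH$.*

**Proof:** Combine Theorems 5.1 and 5.4. The last claim follows from $(n/N)m_N\le m_n\le m_N$ and $r<1$.

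When $T\ge\sigma^2$, the two classes studied in [1] have the following rates.

| Value curve | $N\ge\sigma^2H$ | $N\le\sigma^2H$ |
|---|---|---|
| Lipschitz derivative | $\sigma^{8/5}HN^{1/5}$ | $H+\sigma^{4/5}T^{3/5}$ |
| Piecewise linear | $\sigma^2H\big(1+\log\frac{N}{\sigma^2H}\big)$ | $H+\sigma\sqrt T$ |

We draw three conclusions.

**The statistical price of aggregation saturates.** For fixed $T$, it grows with $H$ until $H=\sqrt T/\sigma$. Beyond that point, coarser reports cost only the wait for the first one.

**Dynamic values are much harder than static ones.** A static value can be learned with regret $O(H+\sigma^2\log N)$ (Remark 5.2). Two unknown slopes already multiply the logarithmic term by $H$. They also force a $\sqrt T$ phase that lasts for $\sigma^2H$ reports.

**Below the threshold, a few rollouts are not enough.** Take $s=2$ and $N=H=\sigma^2$. The minimax regret is of order $T^{4/5}$, whereas any algorithm that tries polylogarithmically many bid curves has regret $T/\mathrm{polylog}\,T$ (Theorem 5.5).

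At fixed $H$ and $\sigma$, the theorem also lowers the exponent $1/3$ of [1] to $1/5$, without requiring a smooth price density.

The following heuristic explains the formula. Suppose that the curve has $d$ relevant coefficients. Random fluctuations of the winning times give each coefficient information $1/\sigma^2$ per report, whatever $H$ is. Spending regret $R$ on perturbed bids adds $R/(d\sigma^2)$. The effective sample size is thus $m\approx(N+R/d)/\sigma^2$, and the regret is $R\approx Td/m$. Solving for $m$ gives $m_N$.

## 2 Related Work

The control problem was solved by Heymann, Gilotte and Chan-Renous [2], and the closest work to ours is [1]. We take from [1] the plug-in approach and the Bregman form of the regret. We also use its observation that the competition only matters below the largest optimal bid. Static values are studied in [3]. Regret of square-root order is known for incrementality bidding with mixed rewards [4], and for budgeted bidding with a known recency curve [5]. A simulator for richer dynamics is given in [6].

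Reinforcement learning from episode totals is studied in [7, 8, 9, 10]. These works give regret or sample complexity bounds for general decision processes. We know of no result in that literature that identifies a transition of the kind found here.

Each branch of our law has a precedent. Recovering individual labels from the random composition of groups is the principle of learning from label proportions [11]. Paying for information with regret leads to square-root rates in quadratic bandits [12], dynamic pricing [13, 14] and linear-quadratic control [15]. Our use of the van Trees inequality in directions that the optimal policy does not reveal follows [14]. Perturbing all coordinates at once goes back to [16]. What is new is that the two sources of information add up, and that no adaptive bidder can obtain more. We prove this for a nonparametric control problem with resets, uniformly in the episode length.

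## 3 Setting

### 3.1 Dynamic values and reports

An episode lasts an exponential time of rate $\gamma\le1$. Second-price auctions arrive at Poisson rate $\mu$, with i.i.d. prices to beat of distribution function $q$. The *age* $\tau_t$ is the time since the last win, or since the start of the episode if there was none. A win at age $\tau$ has expected value $k(\tau)$. As in the parametrization of [1], $k$ is eventually constant. We choose the time unit so that this happens by age $1$, and we cap ages at $1$.

Bids $b_t\in[0,1]$ may depend on all past observations and on private randomness. The bidder sees the auction times, its wins and the prices it pays. It knows neither $k$ nor $q$.

A *round* consists of $B\ge1$ consecutive episodes. If a round has $\ell$ wins, at ages $\tau_1,\dots,\tau_\ell$, it ends with the report

$$
Y=\sum_{i=1}^{\ell}k(\tau_i)+\varepsilon .
$$

Given the past, the law of $\varepsilon$ depends only on the wins of the round. It is centered, with variance at most $\sigma^2(\ell+B)$, where $\sigma\ge1$. Thus each win and each user may add noise. The case $B=1$ covers the feedback of [1], and $B>1$ describes reports pooled over users.

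We set $H=B/\gamma$, so that a round has $\mu H$ auctions on average. There are $N$ rounds, and $T=NH$.

### 3.2 Preliminaries and theoretical solution

Let $f(v)=\int_0^vq$, with $q$ extended by constants outside $[0,1]$. Let $V(\tau)$ be the optimal expected payoff of an episode from age $\tau$. By [2], restated in [1, Section 3.2], $V$ is bounded and satisfies

$$
V'=\gamma V-\mu f(\pi^\star),\qquad \pi^\star:=k+V(0)-V, \tag{1}
$$

and bidding $\max(0,\pi^\star(\tau))$ is optimal. We write $\pi^\star=\mathcal S(k,q)$. A *bid curve* is a policy that depends only on the age. The regret is

$$
\operatorname{Regret}(N)=NB\,V(0)-\mathbb E[\text{total value}-\text{total payment}].
$$

## 4 Learning tools

### 4.1 Further assumptions and notations

Fix $\kappa\in(0,1/4]$. The class $\mathcal Q$ contains the functions $q:[0,1]\to[0,1]$ with $q(0)=0$ and all difference quotients in $[\kappa,1/\kappa]$. Value curves are continuous, concave and nondecreasing, take values in $[0,1]$, and satisfy $k(1)\ge\kappa$. The class $\mathcal K$ is one of the following.

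- $\mathcal K_s$, for an integer $s\ge2$: on $[0,1]$, the derivatives of order at most $s-1$ are bounded by $1/\kappa$, and $k^{(s-1)}$ is $(1/\kappa)$-Lipschitz.
- $\mathcal K_{\rm lin}$: $k$ is linear between known breakpoints $0=t_0<\dots<t_I=1$, with $I\ge2$.

The minimax regret is taken over $k\in\mathcal K$, $q\in\mathcal Q$ and the admissible noise laws. The bidder knows $\mu,\gamma,B,\sigma$ and the classes. **The positive constants $c,C$, and those hidden in $\asymp$, depend only on $\mu$, $\kappa$, and $s$ or the breakpoints.**

Let $\lambda$ be Lebesgue measure on $[0,1)$ plus a unit mass at $1$. We write $\|\cdot\|$ for the norm of $L^2(\lambda)$, $|\cdot|$ for the Euclidean norm, and $\langle\nu,g\rangle=\int g\,d\nu$. Finally,

$$
\omega_n=m_n^{-r}+n^{-6/5}.
$$

### 4.2 Stability of the solver

We need estimates that do not deteriorate as episodes become long.

**Lemma 4.1.** *Let $(k,q)\in\mathcal K\times\mathcal Q$.*

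*(a) The curve $\pi^\star$ is nondecreasing, and $e^{-\mu}k\le\pi^\star\le k$.*

*(b) Under any policy, the expected regret of a round is $\asymp\mathbb E\int(b_t-\pi^\star(\tau_t))^2dt$. Moreover, $\mathbb E\int g(\tau_t)^2dt\le CH\|g\|^2$ for every $g$. Both integrals run over the round.*

**Lemma 4.2.** *(a) For $(k,q)$ and $(\tilde k,\tilde q)$ in $\mathcal K\times\mathcal Q$,*

$$
\|\mathcal S(\tilde k,\tilde q)-\pi^\star\|\le C\Big(\|\tilde k-k\|+\sup_{[0,\pi^\star(1)]}|\tilde f-f|\Big).
$$

*(b) For each $q$, there is a map $\mathcal T$ on bid curves, $C$-Lipschitz for $\|\cdot\|$, such that $\mathcal T(\mathcal S(k,q))=k$ for all $k\in\mathcal K$. Also, $\gamma V(0)\ge c$.*

**Proof:** See Appendix A.

### 4.3 Plug-in Estimator for $k$

The estimator uses $n$ rounds and a base curve $\pi=\mathcal S(\tilde k,\tilde q)$, with $(\tilde k,\tilde q)\in\mathcal K\times\mathcal Q$. Write $m=m_n$. The design is *active* if $n<\sigma^2H$, and *passive* otherwise.

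**Representation.** For $\mathcal K_s$, let

$$
d=\big\lfloor\min\{m^{1/(2s+1)},\,n^{3/10}\}\big\rfloor .
$$

The active design cuts $[0,1)$ into cells at the points $j/d$. The passive design cuts at $(j/d)^\alpha$, with $\alpha=1-1/(4s+2)$, because wins may be rare at small ages. Let $\Theta$ be the space of functions that are polynomials of degree less than $s$ on each cell, with a free value at age $1$.

For $\mathcal K_{\rm lin}$, cut at the breakpoints, use degree at most one, and set $d=1$. In all cases $\dim\Theta\asymp d$.

**Bids.** The passive design follows $\pi$. The active design splits each cell into $D$ equal bins $J_j$. At the start of each round, it draws independent fair bits $\xi_j\in\{0,1\}$ and follows

$$
\pi^\xi=(1-\delta)\pi+\delta\xi_j\ \text{ on }J_j,\qquad \pi^\xi(1)=\pi(1),\qquad \delta=\delta_0\sqrt{d/m}.
$$

The bits stay fixed during the round, so that their effect accumulates in the report.

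**Estimation and projection.** Keep the rounds with $\ell\ge c_1H$. Minimize over $g\in\Theta$ the sum, over these rounds, of $\ell^{-2}\big(Y-\sum_ig(\tau_i)\big)^2$. Let $\hat k$ be the projection of a minimizer onto the closed convex set $\mathcal K\subset L^2(\lambda)$.

**Proposition 4.3.** *For suitable constants $D$, $\delta_0\le1/2$ and $c_1$, we have $\mathbb E\|\hat k-k\|^2\le C\omega_n$ and $\delta^2\le\omega_n$.*

**Proof:** See Appendix B.

### 4.4 Plug-in Estimator for $q$

This estimator also uses $n$ rounds and a base curve $\pi$. Follow $\pi$ until $n_1=\lceil c_2nH\rceil$ auctions have taken place at age $1$. Then bid $1$ in the next $M$ auctions, and return to $\pi$.

The first sample reveals its empirical distribution function $F_1$ on $[0,\pi(1))$. The second reveals its own, $F_2$, on $[0,1)$. Let $\hat q$ minimize over $\mathcal Q$ the quantity

$$
\max\Big\{\sqrt{n_1}\sup_{[0,\pi(1))}|\hat q-F_1|,\ \ \sqrt M\sup_{[0,1)}|\hat q-F_2|\Big\}. \tag{2}
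$$

If the rounds end before both samples are complete, choose any $\hat q\in\mathcal Q$.

**Proposition 4.4.** *For a suitable constant $c_2$,*

$$
\mathbb E\sup_{[0,\pi^\star(1)]}|\hat f-f|^2\le C_M\,\omega_n+\frac{16}{M}\|\pi-\pi^\star\|^2,
$$

*where $C_M$ may also depend on $M$.*

**Proof:** See Appendix C.

## 5 Learning algorithms

### 5.1 Perturbed plug-in algorithm

**Algorithm 1.** Start from $\pi_0=\mathcal S(\tilde k,\tilde q)$ for any $(\tilde k,\tilde q)\in\mathcal K\times\mathcal Q$. For $j=0,1,\dots$, with $n=2^j$ and base curve $\pi_j$:

1. Use $n$ rounds to compute $\hat k$.
2. Use $n$ rounds to compute $\hat q$.
3. Set $\pi_{j+1}=\mathcal S(\hat k,\hat q)$.

The algorithm does not need to know $N$.

**Theorem 5.1 (Upper bound).** *For a suitable constant $M$, Algorithm 1 satisfies*

$$
\operatorname{Regret}(N)\le CH\Big(1+\sum_{n\le N}m_n^{-r}\Big).
$$

**Proof:** See Appendix D.

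**Remark 5.2 (Static values).** Suppose that $k$ is known to be a constant in $[\kappa,1]$. Use doubling epochs, and bid the average of $Y/\ell$ over the retained rounds of the previous epoch, clipped to $[\kappa,1]$. By (9) below, the mean squared error after an epoch of $n$ rounds is $O(\sigma^2/(nH)+e^{-cn})$. Lemma 4.1 then gives regret $O(H+\sigma^2\log N)$.

### 5.2 Lower Bound

The lower bound must cover bidders that adapt within a round, for instance by amplifying a fluctuation they have just seen. The next lemma limits what they can gain. Let $\nu_k$ be the law of a winning age under $\mathcal S(k,q)$.

**Lemma 5.3 (Information costs regret).** *Let $q(b)=b$ and $k\in\mathcal K$. Let $\Phi:[0,1]\to\mathbb R^d$ satisfy*

$$
\langle\nu_k,\Phi\rangle=0,\qquad|\Phi|^2\le C_0d,\qquad\|u\cdot\Phi\|\le C_0|u|\quad\text{for all }u\in\mathbb R^d .
$$

*If a round is played by any policy, with expected regret $\Delta$, then*

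$$
\mathbb E\,\frac{\big|\sum_{i\le\ell}\Phi(\tau_i)\big|^2}{\ell+B}\le C\Big(d+\Delta+d\log(2H)\sqrt{\Delta/H}\Big),
$$

*where $C$ may also depend on $C_0$.*

The left side controls the Fisher information of a report. The term $d$ comes from the market, and the term $\Delta$ is paid for by the bidder. The last term does not affect the rates.

**Theorem 5.4 (Lower bound).** *For every algorithm, there is an instance with*

$$
\operatorname{Regret}(N)\ge cH\Big(1+\sum_{n\le N}m_n^{-r}\Big).
$$

*This holds even if $q$ is known to be uniform and $k(0)=0$. For $B=1$, the noise can be taken to be a sum of independent $\mathcal N(0,\sigma^2)$ variables, one per win.*

**Proof:** See Appendices E.1 to E.4 for both results.

### 5.3 Algorithms with few rollouts

A small number of rollouts is attractive in production, as noted in [1]. Such algorithms cannot reach the square-root branch in general.

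**Theorem 5.5.** *Suppose that an algorithm follows a single bid curve in each round, and uses at most $L$ different curves, chosen adaptively. Its worst-case regret over $\mathcal K_s$ is at least*

$$
c\,T\min\big\{(N/\sigma^2)^{-r},\ (L\log 2T)^{-2s}\big\}.
$$

**Proof:** See Appendix E.5.

## 6 Limitations and Future Work

Our bounds hold in expectation. Their constants are not optimized and depend exponentially on $\mu$, the mean number of auctions in one recovery period. The upper bound uses a price density bounded above and below, which makes small perturbations both cheap and informative. Atoms or gaps in the price distribution may change the rates. We do not treat values that depend on the full history, nor first-price auctions. It would be useful to know whether the threshold $N=\sigma^2H$ persists in those settings.

## Appendix Outline

- A. Proofs on the theoretical solution
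- B. Proofs for Section 4.3 (estimation of $k$)
- C. Proofs for Section 4.4 (estimation of $q$)
- D. Analysis of the algorithm
- E. Analysis of the lower bounds

Throughout, functions of the age are extended as constants on $[1,\infty)$. A *cycle* runs from age $0$ until the next win or the end of the episode. A round has $K=\ell+B$ cycles, and $\mathbb EK\le(\mu+1)H$ under any policy.

## A Proofs on the Theoretical Solution

### A.1 Proof of Lemma 4.1

(a) All ages beyond $1$ are equivalent, so $u=V'$ vanishes on $[1,\infty)$. Put $x=\mu q(\pi^\star)\in[0,\mu]$. By (1), $u$ is Lipschitz and $u'=(\gamma+x)u-xk'$ almost everywhere. Hence

$$
u(\tau)=\int_\tau^1k'(t)\,x(t)\,e^{-\int_\tau^t(\gamma+x)}dt .
$$

Since $k'$ is nonnegative and nonincreasing, $0\le u\le(1-e^{-\mu})k'$. Thus $e^{-\mu}k'\le(\pi^\star)'\le k'$. We conclude with $\pi^\star(0)=k(0)$.

(b) A bid $b$ earns payoff at rate $\mu[q(b)(k-b)+f(b)]$. Apply Dynkin's formula to $V(\tau_t)$, set to zero at the end of the episode. Using (1), the expected regret equals

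$$
\mu\,\mathbb E\int\!\!\int_{b_t}^{\pi^\star(\tau_t)}\big(q(v)-q(b_t)\big)\,dv\,dt .
$$

The inner integral is $\asymp(b_t-\pi^\star(\tau_t))^2$. For the second claim, each age in $[0,1)$ is visited at most once per cycle, and the expected time spent at age $1$ is at most $H$. ∎

### A.2 Proof of Lemma 4.2

Let $w=k-\pi^\star$ and $\rho=\gamma V(0)$. Then

$$
w'=\gamma w+\rho-\mu f(\pi^\star),\qquad w(0)=0,\qquad w'=0\text{ on }[1,\infty). \tag{3}
$$

(a) Use tildes for the second environment. Write $\mu[\tilde f(\pi^\star)-\tilde f(\tilde\pi)]=\bar x\,(\pi^\star-\tilde\pi)$, where $\bar x$ is the average of $\mu\tilde q$ between the two bids. Then $0\le\bar x\le\mu$, and $\bar x(1)\ge c$ by Lemma 4.1(a). The difference $y=w-\tilde w$ satisfies

$$
y'=(\gamma+\bar x)y+(\rho-\tilde\rho)-h,\qquad h=\mu(f-\tilde f)(\pi^\star)+\bar x\,(k-\tilde k).
$$

As $y$ is bounded,

$$
y(\tau)=\int_\tau^\infty\big(h(t)-(\rho-\tilde\rho)\big)\,e^{-\int_\tau^t(\gamma+\bar x)}dt .
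$$

The exponential weight is at most $1$ and has integral $\asymp1$. So $y(0)=0$ gives $|\rho-\tilde\rho|\le C\|h\|$, and then $\|y\|_\infty\le C\|h\|$. The claim follows from $\pi^\star-\tilde\pi=k-\tilde k-y$ and $0\le\pi^\star\le\pi^\star(1)$.

(b) Solving (3) forward and using $w'(1)=0$ gives

$$
\rho=\mu e^{-\gamma}f(\pi^\star(1))+\mu\gamma\int_0^1e^{-\gamma t}f(\pi^\star(t))\,dt,
$$

$$
k(\tau)=\pi^\star(\tau)+\int_0^\tau e^{\gamma(\tau-t)}\big(\rho-\mu f(\pi^\star(t))\big)\,dt,\qquad\tau\le1 .
$$

These formulas define $\mathcal T$ on every bid curve. It is $C$-Lipschitz because $f$ is $1$-Lipschitz and $\gamma\le1$. The first formula also gives $\rho\ge c$. ∎

### A.3 Cycles under a bid curve

Let $\pi$ be a bid curve with $\pi(1)\ge\kappa e^{-\mu}$. Put $x=\mu q(\pi)$ and $S(t)=\exp(-\gamma t-\int_0^tx)$. A cycle ends with a win with some probability $p$, and we let $\nu$ be the conditional law of the winning age. For $g\in L^2(\lambda)$, define

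$$
U(\tau)=\frac1{S(\tau)}\int_\tau^\infty g\,x\,S\,dt .
$$

Then

$$
U(0)=p\langle\nu,g\rangle,\qquad\|U\|_\infty\le C\|g\|,\qquad U'=\gamma U-x(g-U). \tag{4}
$$

Continue a cycle from age $\tau$ with arbitrary bids. Dynkin's formula and (4) give

$$
\mathbb E\big[g(\text{winning age})\mathbf 1_{\rm win}\big]-U(\tau)=\mathbb E\int\big(\mu q(b_t)-x(\tau_t)\big)(g-U)(\tau_t)\,dt . \tag{5}
$$

In particular, for two such curves, the Cauchy–Schwarz inequality yields

$$
\|U^{\pi}-U^{\tilde\pi}\|_\infty\le C\|\pi-\tilde\pi\|\,\|g\| . \tag{6}
$$

We have $S\asymp1$ on $[0,1]$, $x\asymp\pi$, and $1-p=\gamma\int_0^\infty S$. Therefore

$$
p\ge c,\qquad1-p\asymp\gamma,\qquad d\nu/d\lambda\asymp\pi . \tag{7}
$$

By memorylessness, the cycles are i.i.d. In a round played with $\pi$, the count $\ell$ is thus a sum of $B$ independent geometric variables, and

$$
\text{given }\ell,\text{ the winning ages are i.i.d. with law }\nu. \tag{8}
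$$

Property (8) holds for every bid curve.

Here $\mathbb E\ell=Bp/(1-p)\asymp H$ and $\operatorname{Var}\ell=(\mathbb E\ell)^2/(Bp)$. Choose $c_1$ so that $c_1H\le\mathbb E\ell/2$ for all curves with $\pi(1)\ge\kappa e^{-\mu}$, and let $\chi=\mathbf 1\{\ell\ge c_1H\}$. The Paley–Zygmund inequality and the bound $\mathbb E[\chi/\ell]\ge(\mathbb E\chi)^2/\mathbb E\ell$ give

$$
\mathbb E\chi\ge c,\qquad\mathbb E[\chi/\ell]\asymp1/H . \tag{9}
$$

## B Proofs for Section 4.3 (estimation of $k$)

We have $d/m\le m^{-r}$, which proves $\delta^2\le\omega_n$. The error bound is trivial if $m=1$, so assume $m>1$. For $\mathcal K_{\rm lin}$, read $d^{-s}$ as $0$ and take $k^\circ=k$ below.

The $n$ rounds are i.i.d. Let $\hat\nu$ be the empirical law of the winning ages in a round, and let $\nu_\xi$ be the law associated with $\pi^\xi$. In the passive design, $\nu_\xi=\nu$. Define $Q(g)=\mathbb E[\chi\langle\hat\nu,g\rangle^2]$. By (8) and (9),

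$$
Q(g)=\mathbb E\Big[\chi\langle\nu_\xi,g\rangle^2+\frac\chi\ell\operatorname{Var}_{\nu_\xi}g\Big]\asymp\mathbb E\langle\nu_\xi,g\rangle^2+\frac1H\,\mathbb E\operatorname{Var}_{\nu_\xi}g . \tag{10}
$$

### B.1 Active design

Here $m=\sqrt{nH}/\sigma\le H$.

**Lemma B.1.** *For suitable $D$ and $\delta_0$, we have $Q(g)\ge c\|g\|^2/m$ on $\Theta$. Moreover, some $k^\circ\in\Theta$ satisfies $\|k-k^\circ\|_\infty\le Cd^{-s}$ and $Q(k-k^\circ)\le Cd^{-2s}/m$.*

**Proof.** Until $D$ and $\delta_0$ are fixed, the constants do not depend on them. Let $U_\xi$ be the function in (4) for $\pi^\xi$, and set $F(\xi)=U_\xi(0)$. Write $\partial_j$ for the difference between $\xi_j=1$ and $\xi_j=0$, and mark these two cases by $+$ and $-$. By (5),

$$
\partial_jF=\int_{J_j}S^+\,(x^+-x^-)\,(g-U^-)\,d\tau,\qquad S^+(x^+-x^-)\asymp\delta\ \text{ on }J_j. \tag{11}
$$

*Lower bound.* Let $g\in\Theta$ and $\Psi=g-U_0$, where the index $0$ means that all bits are zero. By (6), $\|U_\xi-U_0\|_\infty\le C\delta\|g\|$. The function $\Psi$ is continuous on each bin. The mean value theorem applied to (11) therefore gives points $y_j\in J_j$ and weights $w_j\asymp\delta|J_j|$ such that

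$$
\big|\mathbb E\,\partial_jF-w_j\Psi(y_j)\big|\le C\delta^2|J_j|\,\|g\| .
$$

The variables $2\xi_j-1$ are orthonormal, and $|J_j|\asymp1/(Dd)$. By Bessel's inequality,

$$
\frac{Dd}{\delta^2}\,\mathbb EF^2\ge\frac{Dd}{4\delta^2}\sum_j(\mathbb E\,\partial_jF)^2\ge c\sum_j|J_j|\Psi(y_j)^2-C\delta^2\|g\|^2 .
$$

On each bin,

$$
\int_{J_j}\Psi^2\le2|J_j|\Psi(y_j)^2+2|J_j|^2\int_{J_j}(\Psi')^2 .
$$

Equivalence of norms on polynomials and (4) give $\sum_j\int_{J_j}(\Psi')^2\le Cd^2\|g\|^2$. We also have $\mathbb EF^2\ge F(0)^2/2-C\delta^2\|g\|^2$ and $Dd/\delta^2\ge1$. Together, these estimates yield

$$
\frac{Dd}{\delta^2}\,\mathbb EF^2\ge c\Big(F(0)^2+\int_0^1\Psi^2\Big)-C(\delta^2+D^{-2})\|g\|^2 . \tag{12}
$$

By (4), $U_0'=\gamma U_0-x_0\Psi$ and $U_0(0)=F(0)$. Hence $\sup_{[0,1]}U_0^2\le C\big(F(0)^2+\int_0^1\Psi^2\big)$. Now $g=\Psi+U_0$ on $[0,1)$, and $g(1)=(1+\gamma/x_0(1))\,U_0(1)$. So the same bound holds for $\|g\|^2$.

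Since $\delta\le\delta_0$, we can fix $D$ large and $\delta_0$ small to absorb the last term of (12). Then

$$
\mathbb E\langle\nu_\xi,g\rangle^2\ge\mathbb EF^2\ge c\,\delta^2\|g\|^2/d ,
$$

and (10) proves the first claim.

*Approximation.* We have $\langle\nu_\xi,g\rangle=F(\xi)/p_\xi$, where $p_\xi\ge c$ is the value of $F$ for the constant function $1$. Applying (11) to the numerator and the denominator gives, for every $g$,

$$
|\partial_j\langle\nu_\xi,g\rangle|\le C\delta\Big(\int_{J_j}|g|+|J_j|\,\|g\|\Big). \tag{13}
$$

Take the Taylor approximation of $k$ on each cell, with the exact value at age $1$. Add a constant to obtain $k^\circ\in\Theta$ with $\mathbb E\langle\nu_\xi,k-k^\circ\rangle=0$. Then $\|k-k^\circ\|_\infty\le Cd^{-s}$. By (13) and the Efron–Stein inequality,

$$
\mathbb E\langle\nu_\xi,k-k^\circ\rangle^2\le C\delta^2d^{-2s-1}\le Cd^{-2s}/m .
$$

We conclude with (10) and $1/H\le1/m$. ∎

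### B.2 Passive design

Here $m=n/\sigma^2$, and (10) gives $Q(g)\ge c\langle\nu,g^2\rangle/H$.

Count $\{1\}$ as a cell, and let $t_A$ be the right endpoint of a cell $A$. By (7) and Lemma 4.1(a), $d\nu/d\lambda\asymp\tilde k$. On $A$ we have $\tilde k\le\tilde k(t_A)$. Concavity gives $\tilde k\ge\tilde k(t_A)/2$ on the right half of $A$, and $\tilde k(t_A)\ge\kappa t_A$. Equivalence of norms on polynomials then yields, for $g\in\Theta$,

$$
\sup_Ag^2\le C\,\frac{\langle\nu,g^2\mathbf 1_A\rangle}{\nu(A)},\qquad\nu(A)\ge c\,\lambda(A)\,t_A . \tag{14}
$$

For $\mathcal K_s$, the $j$-th cell has length between $\alpha/d$ and $d^{-\alpha}j^{\alpha-1}$. Consequently,

$$
\nu(A)\ge c\,d^{-2},\qquad\sum_A\frac1{t_A}\le Cd,\qquad\sum_{A\subset[0,1)}\lambda(A)^{2s+1}\le2d^{-2s}. \tag{15}
$$

The first two bounds also hold for $\mathcal K_{\rm lin}$.

Let $k^\circ$ be the $L^2(\nu)$ projection of $k$ onto $\Theta$. This projection acts cell by cell, and by (14) it is bounded for the supremum norm. Comparison with a Taylor polynomial gives $|k-k^\circ|\le C\lambda(A)^s$ on each cell $A\subset[0,1)$, and $k^\circ(1)=k(1)$. Since $\alpha s\ge1$,

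$$
\|k-k^\circ\|\le Cd^{-s},\qquad\|k-k^\circ\|_\infty\le C/d . \tag{16}
$$

The space $\Theta$ contains the constants, so $\langle\nu,k-k^\circ\rangle=0$. The equality in (10) then shows that $k-k^\circ$ is orthogonal to $\Theta$ for $Q$.

### B.3 Proof of Proposition 4.3

Choose a $Q$-orthonormal basis $(g_a)$ of $\Theta$, and let $\Gamma$ be its Gram matrix in $L^2(\lambda)$.

- In the active design, $\Gamma\preceq Cm\,\mathrm{Id}$ by Lemma B.1.
- In the passive design, (14) gives $\|g\mathbf 1_A\|^2\le C\langle\nu,g^2\mathbf 1_A\rangle/t_A$. Since $Q(g)\ge c\langle\nu,g^2\rangle/H$, we get $\operatorname{tr}\Gamma\le CH\sum_A1/t_A\le CHd$.

In both cases,

$$
\frac{\sigma^2\operatorname{tr}\Gamma}{nH}\le\frac{Cd}m . \tag{17}
$$

**The empirical design.** Let $z=(\chi\langle\hat\nu,g_a\rangle)_a$, so that $\mathbb Ezz^\top=\mathrm{Id}$. Every $g\in\Theta$ with $Q(g)=1$ satisfies

$$
\|g\|_\infty^2\le CHd^2,\qquad\operatorname{Var}_{\nu_\xi}g\le CH,\qquad|\langle\nu_\xi,g\rangle|\le C\sqrt d .
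$$

In the passive design, this follows from (10), (14) and (15). In the active design, the first two bounds follow from $\|g\|^2\le Cm\le CH$. For the third, $\langle\nu_\xi,g\rangle$ has a bounded second moment by (10), and oscillation at most $C\delta\|g\|\le C\sqrt d$ by (13).

The mean of $\ell$ i.i.d. values of $g$ has fourth central moment at most $3(\operatorname{Var}g)^2/\ell^2+4\|g\|_\infty^2\operatorname{Var}g/\ell^3$. Hence $\mathbb E(u\cdot z)^4\le Cd^2$ for every unit vector $u$. It follows that

$$
\mathbb E\,|z|^2zz^\top\preceq Cd^3\,\mathrm{Id},\qquad\mathbb E|z|^4\le Cd^4 .
$$

We use the matrix Bernstein inequality [17, Theorem 1.4]. For independent centered symmetric matrices $X_i$ of size $d'$, with largest eigenvalue at most $1$ and $\sum_i\mathbb EX_i^2\preceq v\,\mathrm{Id}$, the largest eigenvalue of $\sum_iX_i$ exceeds $t$ with probability at most $d'\exp\big(-t^2/(2v+2t/3)\big)$.

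Apply it to $X_i=\mathrm{Id}-z_iz_i^\top$, and put $\hat\Sigma=\frac1n\sum_iz_iz_i^\top$. Since $d\le n^{3/10}$, the event $\mathcal E=\{\hat\Sigma\succeq\mathrm{Id}/2\}$ satisfies

$$
\mathbb P(\mathcal E^c)\le Cd\,e^{-cn/d^3}\le Cn^{-6/5}.
$$

On $\mathcal E$, the least squares solution minus $k^\circ$ has coordinates $\hat\Sigma^{-1}(v_1+v_2)$, where

$$
v_1=\frac1n\sum_iz_i\langle\hat\nu_i,k-k^\circ\rangle,\qquad v_2=\frac1n\sum_iz_i\frac{\varepsilon_i}{\ell_i},
$$

with sums over the retained rounds. We bound the contribution of each term to the expected squared $L^2(\lambda)$ error on $\mathcal E$.

**Noise.** Given the wins of all $n$ rounds, the retained variables $\varepsilon_i/\ell_i$ are independent and centered. Their variance is at most $C\sigma^2/H$, because $B\le H$. The contribution of $v_2$ is thus at most $C\sigma^2\operatorname{tr}(\Gamma\hat\Sigma^{-1})/(nH)\le Cd/m$, by (17).

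**Approximation, active design.** An orthogonal projection in $\mathbb R^n$ does not increase norms. So, on $\mathcal E$,

$$
|\hat\Sigma^{-1}v_1|^2\le2v_1^\top\hat\Sigma^{-1}v_1\le\frac2n\sum_i\chi_i\langle\hat\nu_i,k-k^\circ\rangle^2 .
$$

The contribution of $v_1$ is at most $Cm\,Q(k-k^\circ)\le Cd^{-2s}$.

**Approximation, passive design.** Orthogonality gives $\mathbb Ev_1=0$. Since $\langle\nu,k-k^\circ\rangle=0$, (8) and (16) give $\mathbb E\chi\langle\hat\nu,k-k^\circ\rangle^4\le C/(d^4H^2)$. By the Cauchy–Schwarz inequality, $\mathbb E|v_1|^2\le C/(nH)$. The contribution of $v_1$ is at most $4\operatorname{tr}\Gamma\;\mathbb E|v_1|^2\le Cd/n\le Cd/m$.

Projection onto $\mathcal K$ does not increase the distance to $k$, and the error is bounded on $\mathcal E^c$. Therefore

$$
\mathbb E\|\hat k-k\|^2\le C\big(d^{-2s}+d/m+n^{-6/5}\big)\le C\omega_n,
$$

where the last step uses the definition of $d$ and $s\ge2$. ∎

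## C Proofs for Section 4.4 (estimation of $q$)

We first check that the samples are usually completed. An episode lasts at least $2\lceil1/\gamma\rceil$ with probability at least $e^{-4}$. By Chernoff's bound, except with probability $Ce^{-cn}$, the first $\lfloor n/2\rfloor$ rounds contain $cnH$ disjoint windows of length $2$, each inside an episode.

Each window independently has probability $e^{-\mu}(1-e^{-\mu})$ of containing no auction in its first half and at least one in its second half. It then contains an auction at age $1$, whatever the bids. A second Chernoff bound shows that, for $c_2$ small, these rounds complete the first sample. The remaining rounds contain $M$ auctions, except with probability $C_Me^{-cn}$. The total failure probability is at most $C_Me^{-cn}$.

Whether an auction belongs to a sample is decided before its price is drawn. Each sample, completed with fresh draws if necessary, is therefore i.i.d.

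Let $Z$ be the value of (2) at the true $q$. By the Dvoretzky–Kiefer–Wolfowitz inequality [18], each of its two terms exceeds $t$ with probability at most $2e^{-2t^2}$. Hence $\mathbb EZ^2\le2$. When the samples are complete, minimality gives $|\hat q-q|\le2Z/\sqrt{n_1}$ below $\pi(1)$, and $|\hat q-q|\le2Z/\sqrt M$ on $[0,1)$. Integrating,

$$
\sup_{[0,\pi^\star(1)]}|\hat f-f|\le2Z\Big(\frac1{\sqrt{n_1}}+\frac{|\pi^\star(1)-\pi(1)|}{\sqrt M}\Big).
$$

Square and take expectations. Since $m_n\le nH$, we have $1/n_1\le C\omega_n$, which proves Proposition 4.4. ∎

## D Analysis of the algorithm

Let $e_j=\mathbb E\|\pi_j-\pi^\star\|^2$. Apply Propositions 4.3 and 4.4 conditionally on $\pi_j$, and then Lemma 4.2(a). This gives

$$
e_{j+1}\le C_M\,\omega_{2^j}+\frac CM\,e_j ,
$$

where $C$ does not depend on $M$. Fix $M\ge8C$. Since $\omega_n\le4\omega_{2n}$, induction yields $e_j\le C\omega_{2^j}$.

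By Lemma 4.1(b), epoch $j$ has expected regret at most $CH2^j(e_j+\delta^2)+CM$, where the last term accounts for the $M$ bids equal to $1$. This is at most $CH2^j\omega_{2^j}$, because $\delta^2\le\omega_n$ and $nH\omega_n\ge1$.

Only epochs with $2^j\le N$ are started, and $\omega_n$ is nonincreasing. Hence

$$
\operatorname{Regret}(N)\le CH\sum_{n\le N}\omega_n\le CH\Big(1+\sum_{n\le N}m_n^{-r}\Big).\qquad∎
$$

## E Analysis of the lower bounds

Take $q(b)=b$, and let $\varepsilon$ be Gaussian with variance $\sigma^2\max(\ell,B)\ge\sigma^2K/2$. For $B=1$, this is equivalent to independent $\mathcal N(0,\sigma^2)$ noise on each win, since a report without wins says nothing about $k$. We include the algorithm's random seed in the data.

### E.1 Regret controls the estimation error

**Lemma E.1.** *For every algorithm and every $n$, there is an estimator $\tilde k_n$, computed from the first $n-1$ rounds, such that the expected regret of round $n$ is at least $cH\,\mathbb E\|\tilde k_n-k\|^2$ for all $k\in\mathcal K$.*

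**Proof.** Condition on the earlier rounds and the seed. The law of the bids and wins in round $n$ then does not depend on $k$. Let $O$ be the expected occupation measure of the age, and let $\bar\pi(\tau)$ be the corresponding mean bid at age $\tau$.

Each cycle lasts at least two time units with conditional probability at least $e^{-2(\mu+1)}$. Thus $O\ge c\,\mathbb E[K]\,\lambda$. By Lemma 4.1(b) and Jensen's inequality, the regret is at least $c\,\mathbb E[K]\,\|\bar\pi-\pi^\star\|^2$.

Recall from Lemma 4.2(b) that $BV(0)\ge cH$. If $\mathbb EK\ge BV(0)/2$, the regret is therefore at least $cH\|\bar\pi-\pi^\star\|^2$. Otherwise the expected payoff is at most $\mathbb EK<BV(0)/2$, and the same bound holds because $\|\bar\pi-\pi^\star\|^2\le2$. Take $\tilde k_n=\mathcal T(\bar\pi)$. ∎

Applied to $n=1$ and two fixed distinct curves, the lemma gives the lower bound $cH$. For Theorem 5.4, it remains to obtain $cH\sum_nm_n^{-r}$.

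### E.2 Proof of Lemma 5.3

Index the cycles by $i\le K$, and let $\mathbb E_i$ denote conditional expectation at the start of cycle $i$. Put

$$
\eta_i=\mathbb E_i\int_{\text{cycle }i}(b_t-\pi^\star(\tau_t))^2dt,
$$

and let $D_i$ be the conditional mean duration of the cycle. By Lemma 4.1(b), $\mathbb E\sum_{i\le K}\eta_i\le C\Delta$.

At age $1$, we have $c\le\pi^\star(1)^2\le2b_t+2(b_t-\pi^\star(1))^2$. Moreover, $\mu\,\mathbb E_i\int b_t\,dt\le1$, since this is the probability of a win. Hence

$$
D_i\le C(1+\eta_i). \tag{18}
$$

Let $X_i$ be $\Phi$ evaluated at the winning age if cycle $i$ ends with a win, and $0$ otherwise. Write $\bar X_i=\mathbb E_iX_i$.

**Drift.** Fix a unit vector $u$ and let $g=u\cdot\Phi$. Under any policy, the sub-probability law of the winning age of a cycle has $\lambda$-density at most $\max(\mu,1)$. So $|u\cdot\bar X_i|\le C$.

Next, apply (5) with $\pi=\pi^\star$, for which $U(0)=0$. The Cauchy–Schwarz inequality gives $|u\cdot\bar X_i|^2\le C\eta_i(1+D_i)$. With (18), these two bounds imply $|\bar X_i|^2\le C\eta_i$. Therefore

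$$
\mathbb E\,\frac{|\sum_{i\le K}\bar X_i|^2}K\le\mathbb E\sum_{i\le K}|\bar X_i|^2\le C\Delta .
$$

**Fluctuation.** The martingale $W_i=\sum_{j\le\min(i,K)}(X_j-\bar X_j)$ has squared increments at most $Cd$. Thus $\mathbb E|W_K|^2\le CdH$, and the event $\{K>H\}$ contributes at most $Cd$ to $\mathbb E[|W_K|^2/K]$. By the Burkholder–Davis–Gundy inequality, whose constants do not depend on the dimension,

$$
\mathbb E\max_{j\le i}|W_j|^4\le C(di)^2 .
$$

Cycle $j$ ends its episode with conditional probability $\gamma D_j$. The event $\{K\le i\}$ requires $B$ such endings among the first $i$ cycles. By Markov's inequality and (18),

$$
\mathbb P(K\le i)\le\frac\gamma B\,\mathbb E\sum_{j\le\min(i,K)}D_j\le C\,\frac{i+\Delta}H .
$$

The Cauchy–Schwarz inequality now gives

$$
\mathbb E\Big[\frac{|W_K|^2}K\,\mathbf 1\{i/2<K\le i\}\Big]\le Cd\sqrt{\frac{i+\Delta}H}.
$$

Summing over the powers of two $i\le2H$ gives at most $Cd\big(1+\log(2H)\sqrt{\Delta/H}\big)$. Adding the drift completes the proof. ∎

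### E.3 Proof of Theorem 5.4 for smooth curves

We use the van Trees inequality [19]. Let $\theta$ have a smooth prior density on $[-1,1]$ that vanishes at the endpoints and has finite Fisher information $I_0$. Suppose that the likelihood is continuously differentiable, with centered score and Fisher information $I(\theta)$. Then every estimator satisfies

$$
\mathbb E(\tilde\theta-\theta)^2\ge\frac1{I_0+\mathbb EI(\theta)} .
$$

Fix one such prior. Consider a family $(k_\theta)_{\theta\in[-1,1]^d}$, with independent coordinates drawn from it. Only the Gaussian factors of the likelihood depend on $\theta$, and their scores are martingale differences. Apply the inequality to each coordinate given the others, and then Jensen's inequality. Any estimator based on $n$ rounds satisfies

$$
\mathbb E|\tilde\theta-\theta|^2\ge\frac d{I_0+\mathcal I_n/d},\qquad\mathcal I_n=\frac2{\sigma^2}\sum_{\text{first }n\text{ rounds}}\mathbb E\,\frac{|\sum_i\nabla_\theta k_\theta(\tau_i)|^2}K . \tag{19}
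$$

Let $R_n$ be the regret of the first $n$ rounds, averaged over the prior.

**The family.** Let $k_0(\tau)=\tau/2-\tau^2/8$ on $[0,1]$. Cut $[1/2,1]$ into $d$ equal intervals. Inside the $j$-th, take a smooth bump on the left half minus a multiple of its translate on the right half. Choose the multiple so that the integral against $\nu_{k_0}$ is zero. By (7), this multiple is $\asymp1$. After normalization, we obtain orthonormal functions $\varphi_j$ with disjoint supports, such that

$$
\langle\nu_{k_0},\varphi_j\rangle=0,\qquad|\varphi_j^{(i)}|\le Cd^{\,i+1/2}\quad(0\le i\le s).
$$

Write $\varphi=(\varphi_1,\dots,\varphi_d)$ and set

$$
k_\theta=k_0+\zeta\,\theta\cdot\varphi,\qquad\zeta=c_3\,d^{-s-1/2}.
$$

Since $k_0'\ge1/4$, $k_0''=-1/4$ and $s\ge2$, all these curves lie in $\mathcal K_s$ for a small constant $c_3$.

**The information.** Take $m=m_N$ and $d=\lceil m^{1/(2s+1)}\rceil$, so that $\zeta^2\asymp d^{-2s-1}\asymp1/m$. We show that $R_N\ge cTd^{-2s}$, and may assume $R_N\le Td^{-2s}$.

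Let $v_\theta=\langle\nu_{k_\theta},\varphi\rangle$. By (4), (6), (7) and Lemma 4.2(a),

$$
|v_\theta|\le C\|k_\theta-k_0\|\le Cd^{-s}.
$$

Apply Lemma 5.3 to $\Phi=\varphi-v_\theta$ in each round, conditionally on $\theta$ and the past. The centering adds at most $C\,\mathbb E[\ell\,|v_\theta|^2]\le CHd^{-2s}$ per round. By Jensen's inequality,

$$
\mathcal I_N\le\frac{C\zeta^2}{\sigma^2}\Big(Nd+R_N+Nd\log(2H)\sqrt{R_N/T}+Td^{-2s}\Big).
$$

The third term in parentheses is at most $N\log(2H)$, and

$$
\log(2H)\le CH^{1/(2s+1)}\le C(d+Hd^{-2s}).
$$

It follows from the definition of $m_N$ that

$$
\frac{\mathcal I_N}d\le C\Big(\frac N{\sigma^2m}+\frac T{\sigma^2m^2}\Big)\le C .
$$

By (19) and orthonormality, $\mathbb E\|\tilde k_n-k_\theta\|^2\ge cd\zeta^2$ for every $n\le N$. Lemma E.1 gives

$$
R_N\ge cTd^{-2s}\asymp Tm_N^{-r}\asymp H\sum_{n\le N}m_n^{-r}.\qquad∎
$$

### E.4 Proof of Theorem 5.4 for piecewise linear curves

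For $\theta\in[-1,1]$ and $\tau\le1$, set

$$
k_\theta(\tau)=\Big(\frac14+\frac\theta8\Big)\min(\tau,t_1)+a(\theta)\,\tau,
$$

where

$$
a(0)=\frac12,\qquad a'(\theta)=-\frac18\,\frac{\langle\nu_{k_\theta},\min(\tau,t_1)\rangle}{\langle\nu_{k_\theta},\tau\rangle}.
$$

On the rectangle $|\theta|\le1$, $|a-1/2|\le1/8$, the curves belong to $\mathcal K_{\rm lin}$. There the right side lies in $[-1/8,0]$, and it is continuous by (6) and Lemma 4.2(a). Peano's theorem therefore gives a solution on $[-1,1]$.

By construction, $\Phi=\partial_\theta k_\theta$ is bounded and $\langle\nu_{k_\theta},\Phi\rangle=0$. For $d=1$, the bound of Lemma 5.3 is at most $C(1+\Delta)$. Hence $\mathcal I_n\le C(n+R_n)/\sigma^2$.

The functions $\min(\tau,t_1)$ and $\tau$ are linearly independent, so $\theta$ is a continuous affine functional of $k_\theta$. By (19) and Lemma E.1,

$$
R_{n+1}-R_n\ge\frac{cH}{1+(n+R_n)/\sigma^2}. \tag{20}
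$$

Let $G_n=H\sum_{i\le n}1/m_i$. Then $G_n\le2\sigma\sqrt{nH}$, and $G_{n+1}\le2G_n$ for $n\ge1$. We prove $R_n\ge c'G_n$ by induction, with $c'=\min(1/2,c/4)$. The case $n=1$ follows from (20) and $R_0=0$. For the inductive step, there are two cases.

- If $R_n\ge G_n$, then $R_{n+1}\ge G_n\ge G_{n+1}/2$.
- Otherwise, the denominator in (20) is at most $4m_{n+1}$, so $R_{n+1}-R_n\ge c'(G_{n+1}-G_n)$.

Thus $R_N\ge c'H\sum_{n\le N}1/m_n$. ∎

### E.5 Proof of Theorem 5.5

Use the family of Appendix E.3, with $\theta$ uniform on $\{-1,1\}^d$ and $d$ to be chosen. Let $Z_n=\sum_i\varphi(\tau_i)$ in round $n$. The likelihood $p_\theta$ of the data is defined for all $\theta\in\mathbb R^d$. Its logarithm is quadratic in $\theta$, with Hessian $-P$, where

$$
P=\frac{\zeta^2}{\sigma^2}\sum_n\frac{Z_nZ_n^\top}{\max(\ell_n,B)} .
$$

Let $\bar p$ be the mixture of these likelihoods under $\mathcal N(0,8\,\mathrm{Id})$. Gaussian integration gives

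$$
\bar p=\det(\mathrm{Id}+8P)^{-1/2}\max_{\theta'}\big(p_{\theta'}e^{-|\theta'|^2/16}\big)\ge\det(\mathrm{Id}+8P)^{-1/2}\,p_\theta\,e^{-d/16}.
$$

The mutual information between $\theta$ and the data is at most $\mathbb E\log(p_\theta/\bar p)$. It is therefore at most

$$
\frac d{16}+\frac12\,\mathbb E\log\det(\mathrm{Id}+8P).
$$

For a round with a win, write $Z_n=\ell_nv_n+Z_n^\circ$, where $v_n$ is the mean of $\varphi$ under the winning-age law of the curve in use. By (8), the conditional mean of $|Z_n^\circ|^2$ given the past and $\ell_n$ is at most $Cd\,\ell_n$. We have $P\preceq P_1+P_2$, with

$$
P_1=\frac{2\zeta^2}{\sigma^2}\sum_n\ell_nv_nv_n^\top,\qquad P_2=\frac{2\zeta^2}{\sigma^2}\sum_n\frac{Z_n^\circ Z_n^{\circ\top}}{\ell_n}.
$$

The matrix $P_1$ has rank at most $L$, and $\mathbb E\operatorname{tr}P_1\le CT$. Also, $\mathbb E\operatorname{tr}P_2\le CNd^{-2s}/\sigma^2$. Hence

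$$
\mathbb E\log\det(\mathrm{Id}+8P)\le\mathbb E\big[L\log(1+8\operatorname{tr}P_1)+8\operatorname{tr}P_2\big]\le CL\log 2T+\frac{CN}{\sigma^2d^{2s}} .
$$

Choose

$$
d=\Big\lceil C'\max\big\{(N/\sigma^2)^{1/(2s+1)},\ L\log2T\big\}\Big\rceil,
$$

with $C'$ large enough that the mutual information is at most $d/8$. Independence of the coordinates and Pinsker's inequality give

$$
\sum_j\mathbb E\big[\mathbb E[\theta_j\mid\text{data}]^2\big]\le d/4 .
$$

Every estimator of $\theta$ therefore has mean squared error at least $3d/4$. By Lemma E.1, the regret averaged over $\theta$ is at least $cTd\zeta^2\asymp Td^{-2s}$, which is the stated bound. ∎
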